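\documentclass[10pt,a4paper]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\bS}{\bar{\Sigma}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rad}{rad}

\begin{document}

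\title{Fano's Bound is Sharp: Confidence Sets and Support Recovery\\
for Arbitrary Classes of Sparse Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the support of a sparse covariance matrix can be
recovered from Gaussian data when the matrix lies in an arbitrary class
with spectrum bounded above and below. Let $N(r)$ be the largest number of
supports of the class found in one Kullback--Leibler ball of radius $r$.
With $n$ observations in dimension $d$ and at most $s$ non-zero entries,
the smallest confidence set for the support has log cardinality
$\sup_r\{\log N(r)-nr\}$, up to a nonasymptotic error of order
$s\log^{7/8}(dn)$. Consequently, Fano's lower bound gives the sample size
for almost exact support recovery with the correct constant. The same holds
for Gaussian graphical models of bounded degree. For every prior, the
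information in the sample is given by a rate distortion formula with the
same error, and this yields a formula for the minimax Kullback--Leibler
risk of every class. As examples, we find the sharp threshold for an
unknown regular graph, which thresholding does not reach, and the exact
minimax constant for row sparse matrices.
\end{abstract}

\section{Introduction}

When many variables are measured on few subjects, the first question about
their covariance matrix is usually which entries are non-zero. The answer
decides which pairs of genes or brain regions are studied further. It
therefore matters how many observations the question requires, and how much
uncertainty remains when fewer are available.

The usual assumption is that the matrix belongs to the class
$\cU(\kappa,\delta)$, whose members have at most $\kappa$ non-zero entries
per row, each of magnitude at least $\delta$. Thresholding the empirical
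covariance then finds the support once $n$ is a large multiple of
$\delta^{-2}\log d$ \citep{BL08,RLZ09,CL11}. \citet{KK17} argue that
support recovery should be the main measure of success. They tune the
threshold through a nonasymptotic confidence set, aiming to fix the false
positive rate and to find as many true entries as possible.

This raises the question of what is possible. How small can a valid
confidence set be, and at what sample size can nearly all true entries be
found with few false ones? The answer depends on what is known about the
matrix. Degrees may be constrained, edges may come in groups, and strong
correlations change how informative their neighbours are. Fano's inequality
gives a lower bound for any such class, but it is normally trusted only up
to a constant factor.

In this article, we show that the factor is one. It is enough to
\begin{enumerate}
\item choose a Kullback--Leibler ball around a single Gaussian law,
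\item count the supports of the class that occur in the ball, and
\item compare the logarithm of the count with $n$ times the radius.
\end{enumerate}
To leading order, the worst ball accounts for all of the difficulty of the
class. The class need not have any symmetry or product structure, and the
correlations need not be weak.

Section~\ref{sec:conf} treats confidence sets, and Section~\ref{sec:fp}
treats false and true positives. Section~\ref{sec:info} contains the
information formula behind both, with its consequences for estimation. Two
classes are worked out in Section~\ref{sec:ex}.

\subsection{Notation and Definitions}

The observations $X_1,X_2,\ldots\in\mathbb{R}^d$, $d\ge3$, are iid
$\mathcal{N}(0,\Sigma)$, and $\X_t$ is the $t\times d$ matrix of the first
$t$. We write $\norm{\cdot}_2$ for the Frobenius norm,
$\norm{\cdot}_\infty$ for the operator norm, $H$ for entropy and $\MI$ for
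mutual information. Logarithms are natural, and procedures may be
randomized. A \emph{position} is a pair $(i,j)$ with $i\le j$, and
$S=\supp(\Sigma)$ is the set of positions with $\sigma_{i,j}\ne0$. For a
set $A$ of positions, $\Sigma|_A$ is the symmetric matrix that equals
$\Sigma$ on $A$ and is zero at all other positions.

\begin{definition}[Sparse Class]
Fix $M>1$. Let $\cW$ be the set of symmetric $d\times d$ matrices with
spectrum in $[1/M,M]$, and let
$\cS_s=\{\Sigma\in\cW:|\supp(\Sigma)|\le s\}$ for $d\le s\le d^2$.
A class is any non-empty subset $\cC$ of $\cS_s$.
\end{definition}

The divergence of $\mathcal{N}(0,\Sigma)$ from $\mathcal{N}(0,\Gamma)$ is
\[
K(\Sigma,\Gamma)=\tfrac12\{\tr(\Gamma^{-1}\Sigma)-d
+\log\det\Gamma-\log\det\Sigma\}.
\]

\begin{definition}[Fano Excess]
For a class $\cC$, let
\begin{align*}
N(r)&=\max_{\Gamma\in\cW}
\#\{\supp(\Sigma):\Sigma\in\cC,\ K(\Sigma,\Gamma)\le r\},\\
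F(n)&=\sup_{r\ge0}\{\log N(r)-nr\}.
\end{align*}
\end{definition}

Throughout, $C$ denotes a constant that depends only on $M$ and may change
from line to line, and
\[
L=\log(dn),\qquad \Delta=sL^{7/8}.
\]
The natural scale of $F$ is $s\log(d^2/s)$, the cost of writing down a
support. The error $\Delta$ is of smaller order whenever $n\le d^{O(1)}$
and $s\le d^{2-c}$ for a fixed $c>0$.

\subsection{Main results and their relation to earlier work}

Our main results are Theorem~\ref{thm:conf} on confidence sets,
Corollary~\ref{cor:thr} and Theorem~\ref{thm:ggm} on sharp thresholds, and
Theorems~\ref{thm:info} and~\ref{thm:minimax} on information and risk.

That local entropy determines minimax rates up to constants goes back to
\citet{B83}; see also \citet{YB99}. For sparse covariance matrices, rates
under Frobenius and Bregman losses are due to \citet{CZ12} and
\citet{RT12}. For graphical models, \citet{WWR10} apply Fano's inequality
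to well chosen subfamilies, and \citet{MVL20} give upper bounds of matching
order. These results leave the constant open.

Sharp constants are known in models with more independence. Examples are
sparse means \citep{DJHS92}, regression with iid design \citep{SC17},
additive Gaussian models with nearly orthogonal signals \citep{NZ20}, and
correlated Gaussian pairs \citep{DCK19}. The closest work in spirit is that
of \citet{LPRZ25} on sets planted in independent Bernoulli noise. They find
the limiting error curve for a relabelled copy of any weakly dense graph,
and treat arbitrary families up to a constant factor in the threshold. Here
the family is arbitrary, the constant is sharp, and the likelihood does not
factor over the entries.

The upper bound on information in Theorem~\ref{thm:info} is the classical
resolvability bound \citep{BC91,HO97}. The matching lower bound is the new
part. Reading risk from increments of information is in the spirit of
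\citet{GSV05}, and our version rests on an inequality of \citet{LNP15}.
The decoupling step uses transportation in the manner of \citet{M86} and
\citet{PW16}.

The results concern Gaussian data with bounded spectrum, and recovery of all
but $o(s)$ entries. We make no claim that the optimal procedures can be
computed efficiently.

\section{Confidence Sets for the Support}
\label{sec:conf}

A $(1-\alpha)$-confidence set is a data dependent collection of supports
that contains $\supp(\Sigma)$ with probability at least $1-\alpha$ for
every $\Sigma\in\cC$. Let $B_\alpha(n)$ be the least $B$ for which there is
such a set, based on $n$ observations, that never has more than $B$
members.

\begin{theorem}
\label{thm:conf}
For every class $\cC\subset\cS_s$, every $n\ge1$ and every
$\alpha\in(0,1)$,
\[
\bigl|\log B_\alpha(n)-F(n)\bigr|\le C_\alpha\Delta,
\]
where $C_\alpha$ depends only on $M$ and $\alpha$. Moreover, with the
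supremum taken over finitely supported priors on $\cC$,
\begin{equation}
\label{eq:equiv}
F(n)\le\sup_\mu H(S\mid\X_n)\le F(n)+C\Delta.
\end{equation}
\end{theorem}

\begin{remark}
The first inequality in \eqref{eq:equiv} is Fano's argument. For a given
prior, the confidence set keeps each support whose posterior probability is
at least $\exp\{-F(n)-C_\alpha\Delta\}$. The minimax theorem turns these
rules into one with uniform coverage.
\end{remark}

\section{Controlling false and true positives}
\label{sec:fp}

For an estimator $\hat S$ of the support, let
$\FP=\sup_{\cC}\E|\hat S\setminus S|$ and
$\FN=\sup_{\cC}\E|S\setminus\hat S|$. The false positive rate of
\citet{KK17} corresponds to $\rho=\FP/\binom d2$.

\begin{theorem}
\label{thm:fp}
Let $\cC\subset\cS_s$ be a class.
\begin{enumerate}
\item Every estimator based on $n$ observations satisfies
\[
2\,\FN\log d+s\log\{e(1+\FP/s)\}+1\ge F(n).
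\]
\item Suppose that all non-zero entries of members of $\cC$ have magnitude
at least $\delta$. For each integer $1\le h\le n$, some estimator based on
$n+h$ observations satisfies
\[
\FP+\FN\le C\,\frac{F(n)+\Delta}{h\delta^2}.
\]
\end{enumerate}
\end{theorem}

Letting $h/n$ tend to zero slowly gives the threshold.

\begin{corollary}
\label{cor:thr}
In the setting of Theorem~\ref{thm:fp}(ii), let $d\to\infty$ with $M$
fixed, $n\le d^{O(1)}$ and $\liminf n\delta^2/\log d>0$.
\begin{enumerate}
\item If $F(n)=o(s\log d)$, then $(1+o(1))n$ observations suffice for
$\FP+\FN=o(s)$.
\item If $n$ observations suffice for $\FN=o(s)$ and $\FP\le s\,d^{o(1)}$,
then $F(n)=o(s\log d)$.
\end{enumerate}
\end{corollary}

\begin{remark}
In words, the critical sample size is the largest ratio $\log N(r)/r$ among
balls for which $\log N(r)$ is of order $s\log d$. Tolerating $d^{o(1)}$
false entries for each true one does not lower it.
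\end{remark}

\begin{remark}
Perfect matchings with correlations $\delta\le1/2$ have
$F(n)\ge\frac d2(\log d-n\delta^2)-O(d)$. Hence, for $\varepsilon<1/2$, the
rate $\delta=n^{-1+\varepsilon}$ stated in Section~4.1 of \citet{KK17}
cannot hold uniformly over $\cU(\kappa,\delta)$. No result of that article
is used below.
\end{remark}

The same principle governs the selection of a graphical model.

\begin{theorem}
\label{thm:ggm}
Fix $M$, $\kappa$ and $\delta$, and let $d\to\infty$ with $n\asymp\log d$.
Let $\cC$ be any non-empty set of $\Sigma\in\cW$ with
$\Sigma^{-1}\in\cU(\kappa,\delta)$. Define $F$, $\FP$ and $\FN$ with
$\supp(\Sigma^{-1})$ in place of $\supp(\Sigma)$. Then both conclusions of
Corollary~\ref{cor:thr} hold with $s=\kappa d$.
\end{theorem}

\section{Information and Estimation}
\label{sec:info}

\subsection{Arbitrary Priors}

Let $\Sigma$ be drawn from a prior $\mu$. Write
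$\hS_t=\E(\Sigma\mid\X_t)$ for the posterior mean and
$b_t=\E K(\Sigma,\hS_t)$ for the Bayes risk.

\begin{definition}[Rate Distortion Functional]
For $t>0$, let
\[
R_t(\mu)=\inf\{\MI(\Sigma;\Gamma)+t\,\E K(\Sigma,\Gamma)\},
\]
where the infimum is over random $\Gamma\in\cW$ jointly distributed with
$\Sigma\sim\mu$.
\end{definition}

This functional involves no data. It weighs the length of a description of
$\Sigma$ against its accuracy.

\begin{theorem}
\label{thm:info}
For every prior $\mu$ on $\cS_s$ and every $n\ge1$,
\[
R_n(\mu)-C\Delta\le\MI(\Sigma;\X_n)\le R_n(\mu).
\]
For every integer $1\le h\le n/2$,
\begin{equation}
\label{eq:bayes}
R_{n+h}(\mu)-R_n(\mu)-C\Delta\le h\,b_n
\le R_n(\mu)-R_{n-h}(\mu)+C\Delta.
\end{equation}
\end{theorem}

The theorem comes from a splitting of the matrix. Let $Q$ be $\Sigma$ with
each entry rounded away from zero to a multiple of $n^{-1/2}$, so that
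$\supp(Q)=S$.

\begin{proposition}
\label{prop:split}
For every prior on $\cS_s$ there is a random $A\subset S$, independent of
the data given $\Sigma$, with the following property. If $V=Q|_A$ and
$\Gamma$ is the point of $\cW$ nearest to $V$ in Frobenius norm, then
\begin{align}
H(V\mid\X_n)&\le C\Delta,\label{eq:pa}\\
\MI(\Sigma;\X_n\mid V)&\ge n\,\E K(\Sigma,\Gamma)-C\Delta,\label{eq:pb}\\
n\,\E K(\Sigma,\Gamma)&\le CsL.\label{eq:pc}
\end{align}
\end{proposition}

\begin{remark}
By \eqref{eq:pa}, the sample essentially reveals the entries in $A$.
Inequality \eqref{eq:pb} says that the law of the sample given $V$ is, on
average, within divergence $C\Delta$ of $\mathcal{N}(0,\Gamma)^{\otimes n}$.
This is why balls around a single Gaussian law suffice.
\end{remark}

Two lemmas carry the proof. The first needs no sparsity. The second shows
that a part of $\Sigma$ selected with one sample can also be learned from
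another.

\begin{lemma}
\label{lem:stein}
For every prior on $\cW$ and all integers $t\ge0$ and $h\ge1$,
\[
h\,b_{t+h}-C\sqrt h\,b_t
\le\MI(\Sigma;X_{t+1},\ldots,X_{t+h}\mid\X_t)\le h\,b_t.
\]
\end{lemma}

\begin{lemma}
\label{lem:dec}
Take a prior on $\cS_s$ and $1\le t\le n$. Let $A\subset S$ be a function
of $(\Sigma,\X_t)$, and let $V=Q|_A$. If, given $(\Sigma,V)$, $\X'$ is a
sample of size $t$ from $\mathcal{N}(0,\Sigma)$, then
\[
H(V\mid\X')\le H(V\mid\X_t)+Cs\sqrt L.
\]
\end{lemma}

\subsection{Arbitrary Classes}

For a prior $\mu$, let $\bS_\mu$ be its mean, and let
$\rad(\mu)=\int K(\Sigma,\bS_\mu)\,d\mu$.

\begin{definition}[Spread Prior]
A finitely supported prior $\mu$ is $t$-spread if
$t\,K(\bS_\nu,\bS_\mu)\le\KL(\nu\,\|\,\mu)$ for every prior $\nu$.
Let $D(t)$ be the supremum of $\rad(\mu)$ over $t$-spread priors on $\cC$.
\end{definition}

The name is borrowed from the spread measures of \citet{T10}, which play a
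similar role in \citet{LPRZ25}.

\begin{theorem}
\label{thm:minimax}
For every class $\cC\subset\cS_s$ and every integer $1\le h\le n/2$,
\[
D(n+h)-\frac{C\Delta}{h}
\le\inf_{\hS}\sup_{\Sigma\in\cC}\E K(\Sigma,\hS)
\le D(n-h)+\frac{C\Delta}{h},
\]
where the infimum is over positive definite estimators based on $\X_n$.
\end{theorem}

\begin{remark}
Taking $h$ near $nL^{-1/16}$ makes the error $o(sL/n)$ with $h=o(n)$. The
hardest priors are thus those for which ignoring the data and reporting the
prior mean is already almost optimal.
\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{An Unknown Regular Graph}

Fix $k\ge3$ and $0<a<1/k$. Let $w_j$ be the number of closed walks of
length $j$ from the root of the infinite $k$-regular tree, and put
\[
\chi=\frac1k\sum_{j\ge1}\frac{w_ja^j}{j}
=-\frac1k\int\log(1-ax)\,d\pi_k(x),
\]
where $\pi_k$ is the Kesten--McKay law. Write $A_G$ for the adjacency
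matrix of a graph $G$.

\begin{corollary}
\label{cor:reg}
Let $\cC$ consist of the matrices $I_d-aA_G$ for all $k$-regular graphs $G$
on $d$ vertices. As $d\to\infty$ with $kd$ even and $n=O(\log d)$,
\[
F(n)=\tfrac12kd\,(\log d-n\chi)_++o(d\log d).
\]
Hence the sharp threshold for recovery with $o(d)$ errors is
$n=\chi^{-1}\log d$.
\end{corollary}

A rule that applies one fixed test to each pair of variables needs level
$O(1/d)$ and power tending to one. By the data processing inequality, this
requires $n\ge(1-o(1))\chi_0^{-1}\log d$, where
$\chi_0=-\frac12\log(1-a^2)<\chi$. For $k=3$ and $a=0.3$, thresholding
therefore needs $21.2\log d$ observations, while the optimum is
$16.2\log d$.

\subsection{Row Sparse Matrices}

\begin{corollary}
\label{cor:row}
Let $\cC$ consist of all $\Sigma\in\cW$ with at most $\kappa$ non-zero
entries per row. Let $d\to\infty$ with $2\le\kappa\le d^{1-c}$ for a fixed
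$c>0$, $\kappa\log d=o(n)$ and $n\le d^{O(1)}$. Then
\[
\inf_{\hS}\sup_{\Sigma\in\cC}\E K(\Sigma,\hS)
=(1+o(1))\,\frac{(\kappa-1)\,d\log(d/\kappa)}{2n}.
\]
\end{corollary}

The constant does not depend on $M$, and $\kappa$ may be much larger than
$\sqrt n$.

\section{Supplementary Material}

Appendix~\ref{app:proofs} proves the results stated above.
Appendix~\ref{app:tools} states the published results on which the proofs
rely.

\small
\normalsize

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries}

Let $\Sigma,\Gamma,\Gamma'\in\cW$. We have
$2K(\Sigma,\Gamma)=\sum_i(\lambda_i-1-\log\lambda_i)$, where the
$\lambda_i\in[M^{-2},M^2]$ are the eigenvalues of
$\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$. This gives the first of the bounds
\begin{equation}
\label{eq:quad}
C^{-1}\norm{\Sigma-\Gamma}_2^2\le K(\Sigma,\Gamma)
\le C\norm{\Sigma-\Gamma}_2^2,\quad
\norm{\Sigma^{-1}-\Gamma^{-1}}_2\le M^2\norm{\Sigma-\Gamma}_2,
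\end{equation}
and the second follows from
$\Sigma^{-1}-\Gamma^{-1}=\Sigma^{-1}(\Gamma-\Sigma)\Gamma^{-1}$. Direct
calculation gives
\begin{equation}
\label{eq:three}
K(\Sigma,\Gamma)=K(\Sigma,\Gamma')+K(\Gamma',\Gamma)
+\tfrac12\tr\{(\Gamma^{-1}-\Gamma'^{-1})(\Sigma-\Gamma')\}.
\end{equation}
Thus conditional means minimize the expected loss, and
$b_t-b_{t+h}=\E K(\hS_{t+h},\hS_t)$.

Let $\Y$ be a batch of $h$ observations, independent of a variable $Z$
given $\Sigma$, and let $\Gamma$ be a function of $Z$. Then
\begin{equation}
\label{eq:gold}
\MI(\Sigma;\Y\mid Z)
=h\,\E K(\Sigma,\Gamma)
-\E\,\KL\bigl(\PP_{\Y|Z}\,\|\,\mathcal{N}(0,\Gamma)^{\otimes h}\bigr)
\le h\,\E K(\Sigma,\Gamma).
\end{equation}
A Bernoulli$(p)$ variable has entropy at most
$p\log(e/p)\le p\log x+1/x$. So for any random set $U$ of positions and any
$x\ge1$,
\begin{equation}
\label{eq:set}
H(U)\le\E|U|\log x+d^2/x.
\end{equation}

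We use the minimax theorem in the following form: the minimax risk over
$\cC$ is the supremum of the Bayes risks of finitely supported priors. This
is standard for finite $\cC$ and bounded loss. It extends to our problems
because $\cC$ has finite subsets that approximate every member arbitrarily
well, in norm and hence in total variation, by a matrix with the same
support. For the loss $K$ it suffices to consider estimators in $\cW$,
since all Bayes rules take values there.

\begin{lemma}
\label{lem:crude}
For every prior on $\cS_s$ and $1\le t\le n$, we have
$b_t\le C\min\{d,sL/t\}$. Moreover, some function $\tilde\Sigma\in\cW$ of
$\X_t$ satisfies
$\E\norm{\X_t(\Sigma^{-1}-\tilde\Sigma^{-1})}_2^2\le CsL$.
\end{lemma}

\begin{proof}
The choice $\tilde\Sigma=I_d$ gives $b_t\le Cd$. As $d\le s$, it also
settles the case $t\le L$.

For $t>L$, take an $n^{-1/2}$-net $\mathcal{M}\subset\cS_s$ in Frobenius
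norm with $\log|\mathcal{M}|\le CsL$. Let $\tilde\Sigma$ be its member
nearest to $\X_t^{\top}\X_t/t$, and let $\Sigma_0$ be its member nearest to
$\Sigma$. Let $\xi$ be the largest absolute entry of
$\X_t^{\top}\X_t/t-\Sigma$. Since $\tilde\Sigma-\Sigma_0$ has at most $4s$
non-zero entries,
\[
\norm{\tilde\Sigma-\Sigma}_2^2
\le n^{-1}+4\sqrt s\,\xi\,\norm{\tilde\Sigma-\Sigma_0}_2 .
\]
Bernstein's inequality gives $\E\xi^2\le CL/t$. Hence
$\E\norm{\tilde\Sigma-\Sigma}_2^2\le CsL/t$, which bounds $b_t$.

Put $c=1/(4M^3)$. For fixed $\Sigma$ and symmetric $B$ with
$\norm{B}_\infty\le M$, the chi-squared moment generating function gives
$\log\E\exp(c\norm{\X_tB}_2^2)\le t\norm{B}_2^2$. The maximum of
$c\norm{\X_tB}_2^2-t\norm{B}_2^2$ over $B=\Sigma^{-1}-\Gamma^{-1}$,
$\Gamma\in\mathcal{M}$, therefore has mean at most $\log|\mathcal{M}|$.
Take $\Gamma=\tilde\Sigma$ and use \eqref{eq:quad}.
\end{proof}

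Bounding the minimum by the geometric mean, we obtain
\begin{equation}
\label{eq:small}
\sqrt n\,b_t\le Cs\sqrt L\qquad\text{for }n/2\le t\le n.
\end{equation}

\begin{lemma}
\label{lem:round}
Take a prior on $\cS_s$. Let $\Gamma$ be a function of $Z$ with
$\E\norm{\Sigma-\Gamma}_2^2\le xs/n$. For any random $A\subset S$,
\[
H(Q|_A\mid A,Z)\le Cs\log(2+x).
\]
If $\Y$ is a batch of at most $n$ observations, independent of $Z$ given
$\Sigma$, then also $\MI(\Sigma;\Y\mid S,Z)\le Cs\log(2+x)$.
\end{lemma}

\begin{proof}
Given $(A,Z)$, the matrix $Q|_A$ is determined by the integers
$k_e=\sqrt n\,q_e-\lfloor\sqrt n\,\gamma_e\rfloor$, $e\in A$. They satisfy
$\E\sum_{e\in A}k_e^2\le(2x+8)s$. The code lengths $2+\log(1+k^2)$ obey
Kraft's inequality, so Jensen's inequality gives the first claim.

For the second,
$\MI(\Sigma;\Y\mid S,Z)\le H(Q\mid S,Z)+\MI(\Sigma;\Y\mid Q,Z)$. The
projection of $Q$ on the convex set $\cW$ is within $(2s/n)^{1/2}$ of
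$\Sigma$. So the last term is at most $Cs$ by \eqref{eq:gold}.
\end{proof}

\begin{lemma}
\label{lem:count}
For any finitely supported prior on $\cC$ and any random $\Gamma\in\cW$,
\[
H(S\mid\Gamma)\le n\,\E K(\Sigma,\Gamma)+F(n)+\log(1+d^2).
\]
\end{lemma}

\begin{proof}
Fix $\Gamma$. For each support occurring in $\cC$, take the infimum of
$K(\cdot,\Gamma)$ over the members with that support. Order these numbers
as $r_1\le r_2\le\cdots$. There are at most $2^{d^2}$ of them, and
$\log j-nr_j\le F(n)$. Hence $\sum_je^{-nr_j}\le(1+d^2)e^{F(n)}$. Now bound
the entropy by the cross entropy with weights proportional to $e^{-nr_j}$.
\end{proof}

\subsection{The splitting}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
The upper bound is \eqref{eq:gold}. For the lower bound, let $\nu_j$ be the
law of $Z=\hS_j^{-1/2}X_{j+1}$ given $\X_j$, and let $\gamma$ be the
standard Gaussian law. By \eqref{eq:gold},
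\[
\MI(\Sigma;X_{j+1}\mid\X_j)=b_j-\E\,\KL(\nu_j\,\|\,\gamma).
\]
Given $(\Sigma,\X_j)$, the vector $Z$ is centred Gaussian with covariance
$G=\hS_j^{-1/2}\Sigma\hS_j^{-1/2}$. Gaussian integration by parts shows
that
\[
\tau(Z)=\E(G\mid\X_j,Z)=\hS_j^{-1/2}\hS_{j+1}\hS_j^{-1/2}
\]
is a Stein kernel for $\nu_j$. In the notation of Theorem~\ref{thm:hsi},
\[
\E\,\mathsf{S}^2(\nu_j)\le M^2\E\norm{\hS_{j+1}-\hS_j}_2^2
\le C(b_j-b_{j+1}).
\]
Relative Fisher information is convex in the measure. For
$\mathcal{N}(0,G)$ it equals
$\tr(G+G^{-1}-2I_d)=2K(\Sigma,\hS_j)+2K(\hS_j,\Sigma)$. Hence
$\E\,\mathsf{J}(\nu_j)\le Cb_j$. Theorem~\ref{thm:hsi} and the
Cauchy--Schwarz inequality give
\[
\sum_{j=t}^{t+h-1}\E\,\KL(\nu_j\,\|\,\gamma)
\le C\sum_{j=t}^{t+h-1}\{b_t(b_j-b_{j+1})\}^{1/2}\le C\sqrt h\,b_t.
\]
Conclude by the chain rule and the bound $b_j\ge b_{t+h}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
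Write $\X=\X_t$, and let $p_\Sigma$ be its density given $\Sigma$. For each
$\Sigma$, the variable $V$ takes at most $2^s$ values. So the divergence of
the law of $\X$ given $(\Sigma,V)$ from $p_\Sigma$ has mean
$\MI(V;\X\mid\Sigma)\le s$. The claim depends only on the laws of $(V,\X)$
and $(V,\X')$. By Theorem~\ref{thm:t2}, applied given $(\Sigma,V)$, we may
couple the two samples so that
\[
\E\norm{\X'-\X}_2^2\le2Ms.
\]
The pairs $(\Sigma,\X)$ and $(\Sigma,\X')$ have the same law.

Let $m=\int p_\Sigma\,d\mu$. For a value $v$ of $V$, let $m_v$ be the same
integral restricted to those $\Sigma$ whose rounding $Q$ agrees with $v$ on
$\supp(v)$. Each $\Sigma$ contributes to at most $2^s$ of these integrals,
so $\sum_vm_v\le2^sm$. The cross entropy bound gives
\begin{equation}
\label{eq:kraft}
H(V\mid\X')\le s+\E\log\frac{m(\X')}{m_V(\X')}.
\end{equation}

Draw $\Sigma_*$ from the law of $\Sigma$ given $(\X,V)$, conditionally
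independently of everything else. With respect to $\mu$, this law has
density $p_{\Sigma_*}(\X)/\{m(\X)\PP(V\mid\X)\}$ on a subset of the set
defining $m_V$, and zero elsewhere. Writing $\E_*$ for the average over
$\Sigma_*$ alone, we get
\[
m_V(\X')\ge m(\X)\,\PP(V\mid\X)\;
\E_*\frac{p_{\Sigma_*}(\X')}{p_{\Sigma_*}(\X)}.
\]
By Jensen's inequality and $\E\log m(\X')=\E\log m(\X)$, the expectation in
\eqref{eq:kraft} is at most
\[
H(V\mid\X)+\tfrac12\E\tr\{\Sigma_*^{-1}(\X'^{\top}\X'-\X^{\top}\X)\}.
\]
The trace has mean zero if $\Sigma_*$ is replaced by $\Sigma$. So we may
replace $\Sigma_*^{-1}$ by $B=\Sigma_*^{-1}-\Sigma^{-1}$, and the last term
is at most
\[
\E\bigl(\norm{\X B}_2\norm{\X'-\X}_2\bigr)+\tfrac M2\E\norm{\X'-\X}_2^2.
\]
Finally, $(\Sigma_*,\X)$ has the law of $(\Sigma,\X)$. Adding and
subtracting $\tilde\Sigma^{-1}$ from Lemma~\ref{lem:crude} gives
$\E\norm{\X B}_2^2\le CsL$. The last display is therefore at most
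$Cs\sqrt L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Put $\theta=L^{-1/8}$ and $u=sL/n$, so that $\Delta=\theta nu$. If
$\theta>1/4$, then $n$ is bounded. In that case, and also if
$n\le L^{7/8}$, we have $nd\le C\Delta$, and $A=\emptyset$ works. Assume
from now on that $\theta\le1/4$ and $n>\theta^{-7}$.

\emph{Step 1: a window in which the risk is stable.}
Let $h=\lfloor\theta^3n\rfloor$, so that
$h\ge\theta^3n/2\ge\theta^{-4}/2$. The sample sizes $t=n-jh$ with
$1\le j\le\lceil\theta^{-2}\rceil$ all satisfy
$t\ge(1-2\theta)n\ge n/2$. By Lemma~\ref{lem:crude} they have $b_t\le Cu$.
The differences $b_t-b_{t+h}$ telescope, so one such $t$ has
\begin{equation}
\label{eq:stable}
b_t-b_{t+h}\le C\theta^2u,\qquad\text{and hence}\qquad
\E\norm{\hS_{t+h}-\hS_t}_2^2\le C\theta^2u.
\end{equation}

\emph{Step 2: the posterior mean keeps or kills each entry.}
Let $T=\{e:\PP(e\in S\mid\X_t)\ge\theta^2\}$, so that $|T|\le s/\theta^2$.
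For $e\notin T$, the Cauchy--Schwarz inequality shows that the entry
$\hat\sigma_e$ of $\hS_t$ satisfies
\[
\hat\sigma_e^2\le\theta^2\E(\sigma_e^2\mid\X_t)
=\theta^2\{\hat\sigma_e^2+\mathrm{Var}(\sigma_e\mid\X_t)\}.
\]
Therefore
$\E\norm{\hS_t|_{T^c}}_2^2\le2\theta^2\E\norm{\Sigma-\hS_t}_2^2
\le C\theta^2u$.
The set $T$ is a function of $\X_t$. On $T$, the posterior mean
$\hS_{t+h}$ has no larger squared error than the empirical covariance of
the $h$ new observations. Thus
\[
\E\norm{(\hS_{t+h}-\Sigma)|_T}_2^2\le\frac{Cs}{\theta^2h}\le C\theta^3u.
\]
Together with \eqref{eq:stable}, these bounds give
$\E\norm{\hS_t-\Sigma|_T}_2^2\le C\theta^2u$.

Take $A=T\cap S$ and $V=Q|_A$, and let $\Gamma$ be the projection of $V$ on
$\cW$. Since $\norm{V-\Sigma|_T}_2^2\le2s/n$ and $\hS_t\in\cW$, we have
$\E\norm{\Gamma-\hS_t}_2^2\le C\theta^2u$. Apply \eqref{eq:three} with
$\Gamma'=\hS_t$, and bound the trace by the Cauchy--Schwarz inequality.
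Using \eqref{eq:stable} again,
\begin{equation}
\label{eq:dist}
\E K(\Sigma,\Gamma)\le b_{t+h}+C\theta u.
\end{equation}
This proves \eqref{eq:pc}. As $A\subset T$, Lemma~\ref{lem:round} with
$Z=\X_t$ gives
\[
H(V\mid\X_t)\le s/\theta^2+Cs\log(2+CL)\le Cs\sqrt L.
\]

\emph{Step 3: fresh data.}
Keep the joint law of $(\Sigma,V)$, and redraw all observations
independently of $V$ given $\Sigma$. This does not affect \eqref{eq:dist}
or the numbers $b_j$. By Lemma~\ref{lem:dec}, the new data satisfy
$H(V\mid\X_t)\le Cs\sqrt L=C\theta^4nu$. This proves \eqref{eq:pa}.

Let $\Y=(X_{t+1},\ldots,X_{t+h})$. By Lemma~\ref{lem:stein},
\begin{align*}
\MI(\Sigma;\Y\mid\X_t,V)
&\ge\MI(\Sigma;\Y\mid\X_t)-H(V\mid\X_t)\\
&\ge h\,b_{t+h}-C\sqrt h\,u-C\theta^4nu
\;\ge\;h(b_{t+h}-C\theta u).
\end{align*}
The observations are iid given $(\Sigma,V)$, so
$\MI(\Sigma;X_{j+1}\mid\X_j,V)$ is non-increasing in $j$. Each of its first
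$t$ values is therefore at least $b_{t+h}-C\theta u$. Since
$t\ge(1-2\theta)n$ and $b_{t+h}\le Cu$,
\[
\MI(\Sigma;\X_n\mid V)\ge t(b_{t+h}-C\theta u)
\ge n\,b_{t+h}-C\theta nu.
\]
With \eqref{eq:dist}, this is \eqref{eq:pb}.
\end{proof}

\subsection{The main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Any $\Gamma$ may be taken independent of the data given $\Sigma$. Then
$\MI(\Sigma;\X_n)\le\MI(\Sigma;\Gamma)+\MI(\Sigma;\X_n\mid\Gamma)$, and
\eqref{eq:gold} gives the upper bound. With $V$ and $\Gamma$ from
Proposition~\ref{prop:split},
\begin{align*}
\MI(\Sigma;\X_n)
&=\MI(\Sigma;V)+\MI(\Sigma;\X_n\mid V)-\MI(\Sigma;V\mid\X_n)\\
&\ge\MI(\Sigma;\Gamma)+n\,\E K(\Sigma,\Gamma)-C\Delta
\ge R_n(\mu)-C\Delta.
\end{align*}
Next, Lemma~\ref{lem:stein} and \eqref{eq:small} give
\[
\MI(\Sigma;\X_{n+h})-\MI(\Sigma;\X_n)\le h\,b_n
\le\MI(\Sigma;\X_n)-\MI(\Sigma;\X_{n-h})+C\Delta.
\]
Apply the first part at $n$ and at $n\pm h$, where $\Delta$ changes by a
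bounded factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
\emph{Entropy.}
Choose $N(r)$ members of $\cC$ with distinct supports and
$K(\Sigma,\Gamma)\le r$ for a common $\Gamma\in\cW$. Under the uniform
prior on them, \eqref{eq:gold} gives $H(S\mid\X_n)\ge\log N(r)-nr$.

Conversely, for any finitely supported prior, take $V$ and $\Gamma$ from
Proposition~\ref{prop:split}. Then
\begin{align*}
H(S\mid\X_n)
&\le H(V\mid\X_n)+H(S\mid V)-\MI(S;\X_n\mid V)\\
&=H(V\mid\X_n)+H(S\mid V)-\MI(\Sigma;\X_n\mid V)
+\MI(\Sigma;\X_n\mid S,V)\\
&\le H(S\mid\Gamma)-n\,\E K(\Sigma,\Gamma)+C\Delta.
\end{align*}
Here we used \eqref{eq:pa} and \eqref{eq:pb}, and bounded the last term of
the second line by \eqref{eq:pc} and Lemma~\ref{lem:round}.
Lemma~\ref{lem:count} now gives \eqref{eq:equiv}.

\emph{Lower bound on $B_\alpha$.}
Use the $N(r)$ matrices above and their centre $\Gamma$. We may assume that
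$nr\le\log N(r)\le CsL$. Under each $\Sigma$, the log likelihood ratio
against $\Gamma$ has mean at most $nr$ and variance
\[
\tfrac n2\norm{\Sigma^{1/2}(\Gamma^{-1}-\Sigma^{-1})\Sigma^{1/2}}_2^2
\le Cnr\le CsL.
\]
By Chebyshev's inequality, it exceeds $nr+C_\alpha\sqrt{sL}$ with
probability at most $(1-\alpha)/2$. Under $\Gamma$, a confidence set thus
contains each of the $N(r)$ supports with probability at least
$\frac{1-\alpha}2\exp(-nr-C_\alpha\sqrt{sL})$. Summing over the supports
gives $\log B_\alpha(n)\ge\log N(r)-nr-C_\alpha\Delta$.

\emph{Upper bound on $B_\alpha$.}
Fix a finitely supported prior $\mu$. Put
$\phi_S(x)=-\log\PP(S\mid\X_n=x)$ and
$\psi(\Sigma)=\E\{\phi_S(\X_n)\mid\Sigma\}$. Differentiation gives
\[
\nabla\phi_S(\X_n)
=\E(\X_n\Sigma^{-1}\mid\X_n,S)-\E(\X_n\Sigma^{-1}\mid\X_n).
\]
Its mean squared norm is at most
$\E\norm{\X_n(\Sigma^{-1}-\tilde\Sigma^{-1})}_2^2\le CsL$, by
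Lemma~\ref{lem:crude}. The Poincar\'e inequality, applied given $\Sigma$,
yields $\E(\phi_S-\psi)^2\le CsL$.

Suppose that $\mathcal{E}=\{\psi>y\}$ has positive mass, and let $\nu$ be
$\mu$ conditioned on $\mathcal{E}$. With $m_\mu$ and $m_\nu$ the marginal
densities of $\X_n$,
\[
\PP_\mu(S\mid x)\ge\mu(\mathcal{E})\frac{m_\nu(x)}{m_\mu(x)}\,
\PP_\nu(S\mid x).
\]
Take logarithms, average under $\nu$, and apply \eqref{eq:equiv} to $\nu$.
This gives $y\le F(n)+C\Delta-\log\mu(\mathcal{E})$. So $\psi$ exceeds
$F(n)+C\Delta+\log(4/\alpha)$ with probability at most $\alpha/4$.

By Chebyshev's inequality, $\phi_S(\X_n)\le F(n)+C_\alpha\Delta$ with
probability at least $1-\alpha/2$. For any data, at most
$\exp\{F(n)+C_\alpha\Delta\}$ supports satisfy this inequality. The minimax
theorem, applied to the probability of non-coverage among collections of
that size, completes the proof.
\end{proof}

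\begin{proof}[Proof of Theorem~\ref{thm:fp}]
For any finitely supported prior,
$H(S\mid\X_n)\le H(S\cap\hat S\mid\hat S)+H(S\setminus\hat S)$. A set with
$q\ge s$ elements has at most $(eq/s)^s$ subsets of size at most $s$. Since
$|\hat S|\le s+|\hat S\setminus S|$, Jensen's inequality bounds the first
term by $s\log\{e(1+\FP/s)\}$. By \eqref{eq:set} with $x=d^2$, the second
is at most $2\,\FN\log d+1$. Part (i) follows from \eqref{eq:equiv}.

For (ii), fix a finitely supported prior, and let $\Y$ be the last $h$
observations. By Lemma~\ref{lem:stein} and \eqref{eq:small},
\begin{equation}
\label{eq:point}
h\,b_{n+h}\le H(S\mid\X_n)+\MI(\Sigma;\Y\mid S,\X_n)+C\sqrt h\,b_n
\le F(n)+C\Delta,
\end{equation}
where we also used \eqref{eq:equiv}, and Lemma~\ref{lem:round} with
$\Gamma=\hS_n$. Thresholding $\hS_{n+h}$ at $\delta/2$ makes at most
$4\delta^{-2}\norm{\hS_{n+h}-\Sigma}_2^2$ errors. Apply \eqref{eq:quad},
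and then the minimax theorem for the total number of errors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ggm}]
Now let $S=\supp(\Sigma^{-1})$. The proofs of Theorem~\ref{thm:fp}(i) and
Lemma~\ref{lem:count} are unchanged, and the first gives conclusion (ii).

For (i), fix a finitely supported prior $\mu$. All estimates are uniform in
$\mu$. Let $\Sigma'=M^{-1}\sum_{j<\ell}(I_d-\Sigma^{-1}/M)^j$, with law
$\mu'$. This matrix lies in $\cW$, has at most $\kappa^\ell$ non-zero
entries per row, and commutes with $\Sigma$. Also
$\norm{\Sigma-\Sigma'}_\infty\le\epsilon=M(1-M^{-2})^\ell$. Any description
of $\Sigma'$ also describes $\Sigma$, so
$R_n(\mu)\le R_n(\mu')+Cnd\epsilon$.

Let $\mathbf{Z}$ be a standard Gaussian $n\times d$ matrix, and put
$\X=\mathbf{Z}\Sigma^{1/2}$ and $\X'=\mathbf{Z}\Sigma'^{1/2}$. The density
$m$ of $\X$ satisfies $\norm{\nabla\log m(x)}_2\le M\norm{x}_2$. So the
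differential entropies obey
\[
H(\X')\le-\E\log m(\X')\le H(\X)+Cnd\epsilon.
\]
As $|\log\det\Sigma-\log\det\Sigma'|\le Cd\epsilon$, it follows that
$\MI(\Sigma';\X')\le\MI(\Sigma;\X)+Cnd\epsilon$. Apply
Theorem~\ref{thm:info} to $\mu'$, and let $\ell\to\infty$ so slowly that
$\kappa^\ell=o(L^{1/8})$. We obtain
$\MI(\Sigma;\X_n)\ge R_n(\mu)-o(d\log d)$.

Rounding the entries of $\Sigma^{-1}$ to precision $n^{-1/2}$ and using
\eqref{eq:gold} shows that
$\MI(\Sigma;\X_{2n}\mid S)=O(d\log n)=o(d\log d)$. For $\Gamma$ nearly
attaining $R_n(\mu)$, Lemma~\ref{lem:count} then gives
\begin{align*}
H(S\mid\X_n)&=H(S)-\MI(\Sigma;\X_n)+\MI(\Sigma;\X_n\mid S)\\
&\le H(S\mid\Gamma)-n\,\E K(\Sigma,\Gamma)+o(d\log d)
\le F(n)+o(d\log d).
\end{align*}
The first inequality in \eqref{eq:point} still holds, and $b_n\le Cd$. So
$h\,b_{n+h}=o(d\log d)$ uniformly in $h\le n$, and $b_{n+h}=o(d)$ for some
$h=o(n)$. Threshold $\hS_{n+h}^{-1}$ at $\delta/2$, and finish as before.
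\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\mu$ be finitely supported. A description $\Gamma$ writes $\mu$ as an
average of conditional laws $\nu$, and is best replaced by $\bS_\nu$. Hence
\begin{equation}
\label{eq:env}
R_t(\mu)=\inf_{\E\nu=\mu}\E\{\KL(\nu\,\|\,\mu)+t\rad(\nu)\}
=H(\mu)+\inf_{\E\nu=\mu}\E f(\nu),
\end{equation}
where $f(\nu)=t\rad(\nu)-H(\nu)$. By \eqref{eq:three},
$\rad(\mu)=\E\{\rad(\nu)+K(\bS_\nu,\bS_\mu)\}$. So a $t$-spread prior has
$R_t(\mu)=t\rad(\mu)$, while $R_n(\mu)\le n\rad(\mu)$ always holds. Taking
$t=n+h$ in \eqref{eq:bayes} gives the lower bound.

For the upper bound, take $t=n-h$ and any $\mu$. The last infimum in
\eqref{eq:env} is the convex envelope of the continuous function $f$ on a
simplex. It is attained by a finite decomposition, and $f$ equals its
envelope at each component $\nu$. On the face whose relative interior
contains $\nu$, the envelope has a supporting affine function at $\nu$.
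This function lies below $f$ and touches it at $\nu$, so it is the tangent
plane of $f$. For $\nu'$ in that face, \eqref{eq:three} gives
\[
f(\nu')=\int\{tK(\Sigma,\bS_\nu)+\log\nu(\Sigma)\}\,d\nu'
+\bigl\{\KL(\nu'\,\|\,\nu)-tK(\bS_{\nu'},\bS_\nu)\bigr\}.
\]
The second term is of second order in $\nu'-\nu$, so the integral is the
tangent plane. The second term is therefore non-negative. For $\nu'$
outside the face, $\KL(\nu'\,\|\,\nu)=\infty$. Thus each component is
$t$-spread. Using the same decomposition for $R_n$ gives
$R_n(\mu)-R_t(\mu)\le h\,\E\rad(\nu)\le hD(t)$. Apply \eqref{eq:bayes} and
the minimax theorem.
\end{proof}

\subsection{The examples}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Take $M=(1-ka)^{-1}$. By Theorem~\ref{thm:graphs}(i), there are
$\exp\{\frac12kd\log d+O(d)\}$ graphs with
$K(\Sigma,I_d)=-\frac12\log\det\Sigma=\frac12kd\chi+o(d)$. Together with
$F\ge0$, this gives the lower bound.

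For the upper bound, fix $\Gamma\in\cW$ and put $\eta=(\log d)^{-1/3}$. Let
$T$ be the set of positions at which $\Gamma^{-1}$ has magnitude at least
$\eta$, so that $|T|\le M^2d/\eta^2$. Given $G$, let $G'$ consist of its
edges in $T$, let $u$ be the number of its other edges, and put
$\Sigma'=I_d-aA_{G'}$. Then
$|\tr\{\Gamma^{-1}(\Sigma-\Sigma')\}|\le\eta d$ and
$K(\Sigma',\Gamma)\ge0$. Hence
\[
K(\Sigma,\Gamma)+\eta d\ge\tfrac12(\log\det\Sigma'-\log\det\Sigma)
=\sum_{j\ge1}\frac{a^j}{2j}\bigl(\tr A_G^j-\tr A_{G'}^j\bigr).
\]
The difference of traces counts the closed walks in $G$ that use an edge
outside $G'$. Closed walks from a vertex of the covering tree project
injectively to $G$. So each directed edge starts at least $w_j/k$ closed
walks of length $j$, and the sum is at least $u\chi$.

Every graph with $K(\Sigma,\Gamma)\le r$ thus has
$u\le u_r=\min\{kd/2,(r+\eta d)/\chi\}$. Apply \eqref{eq:set} with $x=d$ to
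the edges outside $T$ of a uniformly chosen such graph. This gives
$\log N(r)\le M^2d/\eta^2+u_r\log d+d$. As $nr\ge n\chi u_r-n\eta d$, the
formula for $F$ follows. Corollary~\ref{cor:thr} gives the threshold.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:row}]
Put $k=\kappa-1$ and $s=d+\lfloor kd/2\rfloor$, so that
$\Delta=o(kd\log(d/\kappa))$. Fix $\varepsilon\in(0,1/2)$, and let
$h=\lfloor\varepsilon n\rfloor$.

For the upper bound, let $\mu$ be $t$-spread with $t=n-h$. Describe
$\Sigma$ by the projection of $Q$ on $\cW$, and apply
Lemma~\ref{lem:round} with $\Gamma=\bS_\mu$. Counting supports gives
\[
t\rad(\mu)=R_t(\mu)\le H(Q)+Cs
\le\tfrac12kd\log(ed/k)+Cs\log\{2+Cn\rad(\mu)/s\}.
\]
This forces $n\rad(\mu)\le CsL$, so the last term is at most $C\Delta$.
Theorem~\ref{thm:minimax} then bounds the risk by
$(1+o(1))kd\log(d/\kappa)/\{2(n-h)\}$.

For the lower bound, let $t=n+h$ and $g=\lfloor d/(2k)\rfloor$. Take $k$
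left and $k$ right groups of $g$ variables, and join each left group to
each right group by a perfect matching. This gives $(g!)^{k^2}$ bipartite
$k$-regular graphs, each with $m=k^2g\sim kd/2$ edges. For each graph fix a
signed adjacency matrix $B$ as in Theorem~\ref{thm:graphs}(ii). Put
$\Sigma=I_d+aB$ with $a^2=2t^{-1}\log g$, and let $\mu$ be uniform on these
matrices. Then $H(\mu)\ge m(\log g-1)$.

Since $\norm{aB}_\infty\to0$, these matrices lie in $\cC$. For the same
reason, $K(\Sigma,\Gamma)=(\frac14+o(1))\norm{\Sigma-\Gamma}_2^2$ uniformly
for $\Gamma=I_d$ and for $\Gamma$ in their convex hull. In particular,
$R_n(\mu)\le(1+o(1))(n/t)\,m\log g$.

In $R_t(\mu)$ we may assume that $\Gamma$ is a conditional mean. With
$\eta=(\log g)^{-1/2}$, at most $m/\eta$ off-diagonal positions then have
$|\gamma_e|\ge\eta a$. If $u\le m$ edges of $\Sigma$ lie at other
positions, then $tK(\Sigma,\Gamma)\ge(1-o(1))u\log g$. By \eqref{eq:set}
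with $x=g$,
\[
H(\Sigma\mid\Gamma)\le m/\eta+\E u\,\log g+d^2/g
=\E u\,\log g+o(m\log g).
\]
Hence $R_t(\mu)\ge(1-o(1))m\log g$, and \eqref{eq:bayes} gives
$b_n\ge(1-o(1))t^{-1}m\log g$. Finally, let $\varepsilon\to0$.
\end{proof}

\section{Functional Inequalities and Graph Results}
\label{app:tools}

\begin{theorem}[\citet{LNP15}, Theorem 2.2]
\label{thm:hsi}
Let $\nu$ be a centred law with smooth density $q$ with respect to the
standard Gaussian law $\gamma$ on $\mathbb{R}^d$. Let $\tau$ be a Stein
kernel, meaning that
$\int x\cdot\nabla\varphi\,d\nu=\int\tr(\tau\nabla^2\varphi)\,d\nu$ for
smooth test functions $\varphi$. Put
$\mathsf{S}^2(\nu)=\int\norm{\tau-I_d}_2^2\,d\nu$ and
$\mathsf{J}(\nu)=\int|\nabla\log q|^2\,d\nu$. Then
$\KL(\nu\,\|\,\gamma)\le\frac12\mathsf{S}^2\log(1+\mathsf{J}/\mathsf{S}^2)$.
In particular, as $\log(1+x)\le\sqrt x$,
$\KL(\nu\,\|\,\gamma)\le\frac12\mathsf{S}\sqrt{\mathsf{J}}$.
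\end{theorem}

\begin{theorem}[\citet{T96}]
\label{thm:t2}
Let $P$ be a Gaussian law whose covariance has operator norm at most $M$.
Any law $\nu$ has a coupling $(Y,Y')$ with $P$ such that
$\E|Y-Y'|^2\le2M\,\KL(\nu\,\|\,P)$.
\end{theorem}

The coupling is built from conditional quantiles, so it depends measurably
on parameters. The same $P$ satisfies the Gaussian Poincar\'e inequality
$\mathrm{Var}_P(\varphi)\le M\int|\nabla\varphi|^2\,dP$.

\begin{theorem}
\label{thm:graphs}
\leavevmode
\begin{enumerate}
\item \textup{\citep{BC78,MK81}} For fixed $k\ge3$ and even $kd$, there are
$\exp\{\frac12kd\log d+O(d)\}$ labelled $k$-regular graphs on $d$ vertices.
The spectral distribution of a uniformly chosen one converges in
probability to $\pi_k$, whose $j$th moment is $w_j$.
\item \textup{\citep{MSS15}} Every bipartite $k$-regular graph has a signed
adjacency matrix with operator norm at most $2\sqrt k$.
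\end{enumerate}
\end{theorem}

\end{document}
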